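# Online Optimization with Multiple General Inventories: The Worst-Case Price of Sharing Is Θ(√(π/log π))

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online trading with $N$ inventories that share an allowance of indivisible units at each slot. Each inventory has its own concave revenue functions and its own downward-closed constraint. It also comes with a randomized algorithm that is $\pi$-competitive against an oblivious adversary when the inventory trades alone, even if its rate limits are lowered. We ask what competitive ratio (CR) the inventories can achieve together.

The answer is at most $\pi+1$ in the divisible model of Lin, Mo, Su, and Chen, and also when a request is worth the same to every inventory. We show that in general the worst-case answer is
$$\pi+\Theta\big(\sqrt{\pi/\log\pi}\big)\qquad\text{for every }N\ge2.$$
The upper bound is a black-box reduction that simulates at most $\pi^{1/3}$ copies of each single-inventory algorithm. The lower bound uses two specially constructed inventories and holds against all online algorithms. Thus divide-and-conquer always preserves the leading term of the CR in this model, but no method can always keep the loss to an additive constant.

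## 1 INTRODUCTION

We consider a decision maker who serves one stream of demand from several inventories, such as servers, fleets, networks, or advertising contracts. Each inventory must ration itself over time, and at each slot the inventories compete for a common allowance. For many problems the first difficulty is well understood. One would like to solve it once and then handle the second by a general method.

Lin, Mo, Su, and Chen [10] do this for divisible inventories, each with one capacity constraint and with marginal revenues that vary by a factor of at most $\theta$. One such inventory has optimal CR $\pi=\ln\theta+1$. Their divide-and-conquer algorithm attains $\pi$ when $N\le\pi$, and less than $\pi+1$ for every $N$. They propose extending the approach to other problems with multiple inventories or participants.

Their argument relies on an algorithm that uses only a $1/\pi$ fraction of the allowance it is offered. This is unavailable when a request must be accepted whole. Moreover, good algorithms for indivisible requests are usually randomized, and their guarantees require the input to be independent of their coins. Sharing threatens this independence: one inventory's coins affect what a second inventory takes, which in turn affects what remains for the first.

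We determine the cost of these obstacles up to a constant factor. Our contributions are as follows; see also Table 1.

First, in Sec. 4, we combine arbitrary $\pi$-competitive single-inventory algorithms into one algorithm with CR $\pi+O(\sqrt{\pi/\log\pi})$, independently of $N$. We assume only concave nondecreasing revenues, downward-closed constraints, and input classes that allow rate limits to be lowered.

Second, in Sec. 5, we prove a matching lower bound. For every large $\pi$, we construct two inventories that are each $\pi$-competitive alone, but on which every joint online algorithm has CR $\pi+\Omega(\sqrt{\pi/\log\pi})$. The full loss therefore appears already at $N=2$, where the divisible model of [10] has no loss at all.

Third, in Sec. 6, we apply the reduction to knapsacks with arbitrary item sizes, matroid constraints, and rental fleets of any size.

| Setting | Joint CR | Source |
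|---|---|---|
| Divisible, one capacity per inventory, $\pi=\ln\theta+1$ | $\pi$ if $N\le\pi$; below $\pi+1$ otherwise | [10] |
| Indivisible, general constraints, revenue independent of the inventory | at most $\pi+1$ | [1] |
| Indivisible, general constraints, inventory-dependent revenue | $\pi+\Theta(\sqrt{\pi/\log\pi})$ in the worst case | Theorems 2 and 6 |

*Table 1. From one inventory with CR $\pi$ to many.*

## 2 RELATED WORK

**Inventory trading.** The single-inventory problem goes back to one-way trading [6] and was extended to concave revenues in [11]. Multiple inventories are treated by primal-dual methods in [12, 15] and by divide-and-conquer in [10]. These works exploit the form of the capacity constraint, and in their settings their bounds are sharper than ours.

**Reductions from many resources to one.** The closest result is that of Awerbuch, Azar, Fiat, Leonardi, and Rosén [1]. They offer each request to the resources in a fixed order and obtain CR $\pi+1$, for requests whose benefit does not depend on the resource. We borrow the use of a fixed order to keep each algorithm's input independent of its coins.

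Offline reductions with resource-dependent values appear in [5, 7]. They call the single-resource algorithm with modified values, which an online algorithm designed for a given price range need not support. Kesselheim, Molinaro, Patton, and Singla [9] use single-machine online algorithms as black boxes for a different objective, the number of jobs scheduled under an aggregate budget. We know of no earlier reduction that preserves the leading term of the CR for arbitrary randomized algorithms with inventory-dependent revenues.

**Techniques.** Letting a claim displace another only when it is larger by a fixed factor is familiar from streaming matching and buyback [3, 13]. Choosing a scale at random is in the spirit of classify-and-select [2]. Our lower bound uses a standard inclusion–exclusion bound from the list decoding of polynomials; see, e.g., [8].

## 3 PROBLEM FORMULATION

### 3.1 The Problem

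We replace the capacity constraints of [10] by general ones and require integer allocations:

$$
\begin{aligned}
\text{OOIC-G}:\quad\max\ &\sum_{i\in[N]}\sum_{t\in[T]}g_{i,t}(v_{i,t})\\
\text{s.t. }\ &(v_{i,1},\dots,v_{i,T})\in\mathcal F_i &&\forall i,\\
&\textstyle\sum_i v_{i,t}\le A_t &&\forall t,\\
&v_{i,t}\in\{0,1,\dots,\delta_{i,t}\} &&\forall i,t.
\end{aligned}
$$

An input of inventory $i$ gives, for each slot, a revenue function $g_{i,t}$, a rate limit $\delta_{i,t}$, and any further data, such as sizes or durations. Let $\Sigma_i$ be the set of its possible inputs. We make three assumptions.

- **(A1)** Each $g_{i,t}$ is nondecreasing and concave on the nonnegative integers, with $g_{i,t}(0)=0$.
- **(A2)** The set $\mathcal F_i\subseteq\mathbb Z_{\ge0}^T$ contains $0$ and is downward closed. It may depend on the input, but not on the rate limits.
- **(A3)** Lowering rate limits in an input from $\Sigma_i$ gives another input from $\Sigma_i$.

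A joint input consists of one input from each $\Sigma_i$, with a common horizon, and positive integer allowances $A_t$. By (A3), we may assume $\delta_{i,t}\le A_t$.

### 3.2 Online Scenario and Performance Metric

The data of slot $t$ are revealed at slot $t$, and allocations are irrevocable. An algorithm must be feasible for every outcome of its coins. It is $\pi$-competitive if
$$OPT(\sigma)\le\pi\,\mathbb E[ALG(\sigma)]$$
for every input $\sigma$ fixed in advance.

Let $\mathrm{CR}_N(\pi)$ be the supremum of the optimal joint CR over all choices of $N$ inventories that satisfy (A1)–(A3) and each have a $\pi$-competitive algorithm $\mathcal A_i$. The *price of sharing* is $\mathrm{CR}_N(\pi)-\pi$. We write $\log$ for $\log_2$.

### 3.3 State of the Art

The argument of [1] gives the following two bounds, which we include for comparison.

**Proposition 1.** *Suppose that $A_t=1$ for all $t$.*

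*(a) If at each slot the revenues of the inventories with $\delta_{i,t}=1$ are within a factor $r$ of each other, then CR $\pi+r$ is achievable.*

*(b) If every $\mathcal A_i$ is deterministic, then CR $\pi+1$ is achievable.*

*Proof.* Offer each slot to the inventories one at a time until one accepts, and give the rest rate limit zero. Use a fixed order in (a) and decreasing order of revenue in (b).

In (a), the input of $\mathcal A_i$ is independent of its coins. In (b), there are no coins. So in both cases $OPT$ is at most $\pi\,\mathbb E[ALG]$ plus the expected revenue of the slots withheld from their owners in the offline optimum. Each withheld slot was sold for at least a $1/r$ fraction of that revenue in (a), and for at least that revenue in (b). ∎

Randomization thus calls for a fixed order, while unequal revenues call for an order that changes from slot to slot. The rest of the paper treats the case in which both are present.

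## 4 OUR APPROACH

### 4.1 Algorithm Structure

We keep a fixed order and let a later inventory displace an earlier one. With a single run of each algorithm, allowing displacement when the revenue is $B$ times larger adds about $B$ to the CR through withheld offers and about $\pi/B$ through displaced sales. This gives a loss of order $\sqrt\pi$.

To do better, we simulate several parallel *worlds* and hide from each run which world it lives in. A run is screened against a whole group of worlds, and the size of the group is random.

The algorithm, M&S$(L,B)$ for *Mask and Select*, has an integer parameter $L\ge1$ and a real parameter $B>1$. Let $P=2^{L-1}$. All random choices below are independent.

**Initialization.** For each inventory $i$:

- Start $P$ runs $(i,1),\dots,(i,P)$ of $\mathcal A_i$, each with its own coins.
- Draw a uniform permutation $\tau_i$ of $[P]$. Run $(i,j)$ *lives in world* $\tau_i(j)$.
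- Draw $K_i$ uniformly from $\{1,2,4,\dots,P\}$, and cut $[P]$ into consecutive blocks of size $K_i$. The *group* $G_{i,j}$ is the image under $\tau_i$ of the block containing $j$.

Also draw the *real world* uniformly from $[P]$.

**Slot $t$.** View the allowance as $A_t$ tokens indexed by $\mathbb Z_{A_t}$. Process the runs in lexicographic order. For run $(i,j)$, put $b_l=g_{i,t}(l)-g_{i,t}(l-1)$. For each token $e$, let

- $U_e$ be the total value of the claims placed on $e$ by all earlier runs;
- $H_e$ be the total value of the claims placed on $e$ by runs of inventories $i'<i$ that live in $G_{i,j}$.

The run is processed in two steps.

1. **Step-I (allowance).** Draw a uniform shift $s\in\mathbb Z_{A_t}$, and pair each unit $l\in[\delta_{i,t}]$ with the token $e=l+s$. The unit *passes* if
$$b_l>U_e\qquad\text{and}\qquad b_l>B\,H_e/K_i.\tag{1}$$
Let $l_1<\dots<l_a$ be the units that pass.

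2. **Step-II (inventory).** Give the run the input of slot $t$, with the rate limit lowered to $a$. If it allocates $c$ units, then for each $n\in[c]$ place a *claim* of value $b_n$ on the token paired with $l_n$.

After all runs are processed, give each token to the last run in the real world that claimed it, if there is one. Let $v_{i,t}$ be the number of tokens that inventory $i$ receives.

**Theorem 2.** *Under (A1)–(A3), if every $\mathcal A_i$ is $\pi$-competitive, then M&S$(L,B)$ is feasible and has CR at most*
$$\frac{B}{B-1}\Big(\pi+2^{L-1}+\frac{4B}{L}\Big).$$
*For $\pi\ge2$, the choice $L=\lceil\frac13\log\pi\rceil$ and $B=\sqrt{\pi L}$ gives CR $\pi+O(\sqrt{\pi/\log\pi})$, using at most $\pi^{1/3}$ runs per inventory.*

### 4.2 Competitive Analysis

Fix a joint input. Let $W_t$ be the total value of all claims at slot $t$, and let $W=\sum_tW_t$. Thus $W$ is the total revenue of all simulated runs. We use two observations.

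**Claims grow quickly.** By concavity, $b_n\ge b_{l_n}$, so the value of every claim satisfies both inequalities in (1). In particular, each claim exceeds the sum of all earlier claims on its token. Hence, in any nonempty set of claims on one token, the largest carries at least half of the total value.

**There is no feedback.** By induction over the lexicographic order, the entire sequence of rate limits given to run $(i,j)$ is determined by:

- the random choices of the inventories $i'<i$;
- $K_i$ and the groups $G_{i,1},\dots,G_{i,P}$;
- the coins and shifts of the runs $(i,j')$ with $j'<j$;
- the shifts of run $(i,j)$ itself.

It does not depend on the run's own coins, and it depends on $\tau_i$ only through the groups.

**Lemma 3.** *The allocation is feasible, and $\mathbb E[ALG]\ge(1-1/B)\,\mathbb E[W]/P$.*

*Proof.* Each token is given out at most once. Each inventory receives at most what its run in the real world allocated. Feasibility follows from (A2).

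An inventory that receives $n$ tokens at a slot earns $b_1+\dots+b_n$, which is at least the value of its winning claims. For a claim $\kappa$ of value $u_\kappa$, let $h_\kappa$ be the total value of the earlier claims on the same token in the same world. For a given token and world, the last claim has value at least $\sum_\kappa(u_\kappa-h_\kappa)$, by telescoping. Averaging over the real world gives
$$P\cdot\mathbb E[ALG]\ \ge\ \mathbb E\sum_{\text{all claims }\kappa}(u_\kappa-h_\kappa).$$

Fix $i$. Condition on the random choices of earlier inventories, on $K_i$ and the groups of $i$, and on all coins and shifts of $i$. This fixes every claim of inventory $i$, while $\tau_i(j)$ remains uniform on $G_{i,j}$. Each world contains exactly one run of $i$, so $h_\kappa$ counts only claims of earlier inventories. A claim of run $(i,j)$ on token $e$ therefore has conditional mean $\mathbb E[h_\kappa]=H_e/K_i<u_\kappa/B$. Summing over claims and inventories proves the lemma. ∎

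**Lemma 4.** *For every run $(i,j)$, slot $t$, and unit $l\in[\delta_{i,t}]$,*
$$b_l\cdot\Pr[\,l\text{ fails}\,]\ \le\ \Big(1+\frac{4B}{LP}\Big)\frac{\mathbb E[W_t]}{A_t}.$$

*Proof.* Assume $b=b_l>0$. Fix a token $e$, and let $W_{t,e}$ be the final total value of the claims on it. For the first test in (1),
$$b\Pr[b\le U_e]\le\mathbb E[U_e]\le\mathbb E[W_{t,e}].$$

For the second test, condition on the random choices of the inventories $i'<i$. This fixes their claims on $e$ and the worlds of those claims. If $b\le BH_e/K_i$, then one of these claims lives in $G_{i,j}$ and has value $u\ge H_e/2$, so that $K_i\le2Bu/b$. Given $K_i=K$, a fixed world lies in $G_{i,j}$ with probability $K/P$. A union bound over the claims gives
$$
b\Pr\Big[b\le\frac{BH_e}{K_i}\Big]\ \le\ b\sum_u\ \sum_{\substack{K\in\{1,2,4,\dots\}\\K\le2Bu/b}}\frac1L\cdot\frac KP\ \le\ \frac{4B}{LP}\sum_uu .
$$
The expectation of the right side is at most $\frac{4B}{LP}\mathbb E[W_{t,e}]$.

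The token paired with $l$ is uniform and independent of $K_i$ and of all $U_e$ and $H_e$. Averaging over $e$ completes the proof. ∎

The geometric sum over $K$ is the source of the logarithmic gain. Each claim is costly for essentially only one of the $L$ group sizes.

**Lemma 5.** $P\cdot OPT\le(\pi+P+4B/L)\,\mathbb E[W]$.

*Proof.* Let $v^*$ be an offline optimum, and let $a_t$ be the rate limit given to run $(i,j)$ at slot $t$. By (A2), the allocation $\min\{v^*_{i,t},a_t\}$ is feasible for that run's input. At most $\min\{v^*_{i,t},a_t\}$ of the first $v^*_{i,t}$ units pass, so (A1) gives
$$g_{i,t}\big(\min\{v^*_{i,t},a_t\}\big)\ \ge\ g_{i,t}(v^*_{i,t})-\sum_{l\le v^*_{i,t}}b_l\,\mathbf 1[\,l\text{ fails}\,].$$

The run's input lies in $\Sigma_i$ by (A3), and it is independent of the run's coins. We may therefore condition on this input and apply the guarantee of $\mathcal A_i$. Together with Lemma 4, this yields
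$$\pi\,\mathbb E[\text{revenue of run }(i,j)]\ \ge\ \sum_tg_{i,t}(v^*_{i,t})-\Big(1+\frac{4B}{LP}\Big)\sum_t\frac{v^*_{i,t}}{A_t}\,\mathbb E[W_t].$$
Sum over $i$ and $j$, using $\sum_iv^*_{i,t}\le A_t$. ∎

Lemmas 3 and 5 give the first bound of Theorem 2. For the stated parameters we have $P\le\pi^{1/3}$, and both $4B/L$ and $\pi/(B-1)$ are $O(\sqrt{\pi/L})$. This proves Theorem 2.

## 5 A MATCHING LOWER BOUND

For an integer $m\ge8$, let
$$q=2^m,\qquad p=2^{\,m-\lceil\log m\rceil}.$$
Then $q/(2m)<p\le q/m$. Also $32\le p\le q/8$ and $q\le p^2$.

**Theorem 6.** *For every $m\ge8$ and $\pi\ge pq$, there are two inventories satisfying (A1)–(A3), each with a $\pi$-competitive algorithm, on which every randomized joint online algorithm has CR at least $\pi+2^{-16}p$. Consequently, for all $N\ge2$ and $\pi\ge2^{13}$,*
$$\mathrm{CR}_N(\pi)\ \ge\ \pi+2^{-18}\sqrt{\pi/\log\pi}.$$

We have not optimized the constants. In the construction every allowance is one, so we call a slot a *request*. The order of the requests, their revenues, and the constraints are fixed and known. The only uncertainty is which requests are *offered*, meaning that they have rate limit one. We write $g_i(Y)$ for the total revenue of a set $Y$ of requests to inventory $i$.

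The idea is as follows. Each inventory protects itself against missing requests by following a secret random plan. When the two inventories compete, any cheap way of resolving their conflicts reveals part of each plan to the other inventory. The rules then direct both of them to the same valuable request. An oblivious adversary facing one inventory cannot predict that request.

### 5.1 The Shared Requests

Let $\mathcal P_q$ and $\mathcal P_p$ be the sets of polynomials of degree at most three over $\mathbb F_q$ and $\mathbb F_p$. Two distinct polynomials in either set agree on at most three points. Put $M=p^2q$. Since $qM$ divides $q^4$ and $M$ divides $p^4$, we can fix maps
$$(k,s):\mathcal P_q\to[q]\times\mathbb Z_M,\qquad\varphi:\mathcal P_p\to\mathbb Z_M$$
that take each of their values equally often.

The set $S$ of shared requests has three parts.

| Part | Requests | Revenue |
|---|---|---|
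| Grid | $(x,a_1,a_2)\in\mathbb F_q^3$ | $1/q$ to both inventories |
| Ladder $h\in\{1,2\}$ | $(h,\ell,a,y,c)$ with $\ell\in[m]$, $a\in[q]$, $y,c\in\mathbb F_p$ | $1/p$ to inventory $h$; $2^\ell/p$ to the other |
| Final | $(h,z)\in\{1,2\}\times\mathbb Z_M$ | $1$ to both inventories |

The grid comes first, then the ladder requests in order of increasing level $\ell$, and then the final requests. Every request has revenue at most $q$, and
$$g_i(S)\ \le\ q^2+mpq+2pq^2+2p^2q\ \le\ 3pq^2\ \le\ 3\pi q.\tag{2}$$

Write $i'=3-i$. A *plan* for inventory $i$ chooses $f\in\mathcal P_q$ and $w\in\mathcal P_p$, and then goes through $S$ in order. It *marks* requests according to the rules below. It chooses either to *keep* each marked request or to *waive* it and pay a *fine*.

- **(R1) Grid.** Mark every grid request with $a_i=f(x)$. The fine is $1/p$ times the revenue. Let $\Lambda$ be the set of $f'\in\mathcal P_q$ such that, for at least $q/4$ values of $x$, the request with $a_i=f(x)$ and $a_{i'}=f'(x)$ is waived.

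- **(R2) Own ladder.** Mark $(i,\ell,k(f),y,c)$ for all $\ell,y,c$. The fine is $1/p$ times the revenue. Let $\Xi$ be the set of $w'\in\mathcal P_p$ such that, for at least $p/4$ values of $y$, the request $(i,\ell,k(f),y,w'(y))$ is waived for some $\ell$.

- **(R3) Other ladder.** Mark $(i',1,a,y,w(y))$ for all $a\in k(\Lambda)$ and $y\in\mathbb F_p$. Whenever $(i',\ell,a,y,w(y))$ is waived and $\ell<m$, mark $(i',\ell+1,a,y,w(y))$. The fine is $1/q$ times the revenue.

- **(R4) Final requests.** Mark $(i,\,s(f)+\varphi(w'))$ for all $w'\in\Xi$, and $(i',\,s(f')+\varphi(w))$ for all $f'\in\Lambda$. The fine is $1$.

In these rules, revenue means revenue to inventory $i$.

Put $\Delta=2^{-7}$. For $Y\subseteq S$, the *cost of a plan for $Y$* is its total fine plus the revenue of its kept requests outside $Y$. Define the *deficiency* of $Y$ by
$$d_i(Y)=\min\big\{\Delta,\ \text{the least cost for }Y\text{ of a plan of inventory }i\big\}.$$
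Removing a request from $Y$ raises $d_i(Y)$ by at most the revenue of that request.

We first show that the two inventories cannot both have small deficiency.

**Lemma 7.** *If $Y_1,Y_2\subseteq S$ are disjoint, then $d_1(Y_1)+d_2(Y_2)\ge\Delta$.*

*Proof.* Suppose not. Then there are plans for the two inventories whose costs for $Y_1$ and $Y_2$ sum to less than $\Delta<1/2$. Denote their data by $f_i,w_i,\Lambda_i,\Xi_i$. A request kept by both plans is missing from $Y_1$ or from $Y_2$. It therefore contributes at least the smaller of its two revenues to the total cost.

Both plans mark the $q$ grid requests $(x,f_1(x),f_2(x))$. Fewer than $q/2$ of these are kept by both, so some inventory $j$ waives at least $q/4$ of them. Let $h=3-j$. Then $f_h\in\Lambda_j$.

Put $a=k(f_h)$. For each $y\in\mathbb F_p$, consider the requests $(h,\ell,a,y,w_j(y))$ for $\ell\in[m]$. Plan $h$ marks all of them. Plan $j$ marks them in turn until it keeps one. So one of three cases occurs:

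1. Plan $j$ waives all of them, and pays a fine of $2^m/(pq)=1/p$ at level $m$.
2. Both plans keep one of them, which costs at least $1/p$.
3. Plan $j$ keeps one of them and plan $h$ waives it.

Different values of $y$ involve different requests, so cases 1 and 2 together occur for fewer than $p/2$ values of $y$. Case 3 occurs for all other values, and hence $w_j\in\Xi_h$.

By (R4), both plans now mark $(h,\,s(f_h)+\varphi(w_j))$. Either one plan waives it or both keep it. In each case the cost is at least $1$, a contradiction. ∎

Next we show that one inventory alone can keep its deficiency small against any set of missing requests that is fixed in advance.

**Lemma 8.** *In any plan, if the fines under (R1) total less than $\Delta$, then $|\Lambda|<p/16$. The same holds for (R2) and $\Xi$.*

*Proof.* Let $n=p/16$, and suppose that $\Lambda$ contains $n$ polynomials. Each accounts for at least $q/4$ waived requests, and any two share at most three of these. The number of waived requests is therefore at least $nq/4-3n^2/2\ge nq/8$. Each carries a fine of $1/(pq)$, so the fines total at least $n/(8p)=\Delta$.

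Similarly, $n$ polynomials in $\Xi$ account for at least $np/4-3n^2/2\ge np/8$ distinct pairs $(y,c)$ at which some request is waived. Each carries a fine of $1/p^2$, so again the fines total at least $\Delta$. ∎

**Lemma 9.** *Fix $D\subseteq S$. Draw $f$ and $w$ independently and uniformly, and waive exactly the marked requests that lie in $D$. Let $\Phi$ be the total fine of this plan for inventory $i$. Then:*

*(a) $\mathbb E[\min\{\Delta,\Phi\}]\le g_i(D)/(pq)$.*

*(b) The requests kept while the fine so far is below $\Delta$ have total revenue at most $3q$.*

*Proof.* (a) Let $\Phi_0$ be the total fine under (R1)–(R3). A fixed request in the grid or the own ladder is marked with probability $1/q$, and its fine is $1/p$ times its revenue. A fixed request in the other ladder is marked only if $c=w(y)$, which has probability $1/p$, and its fine is $1/q$ times its revenue. So each of these requests, if it lies in $D$, contributes at most $1/(pq)$ times its revenue to $\mathbb E[\Phi_0]$.

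We have
$$\min\{\Delta,\Phi\}\le\Phi_0+\mathbf 1[\Phi_0<\Delta]\,(\Phi-\Phi_0).$$
It thus suffices to show, for each final request, that the event "it is marked and $\Phi_0<\Delta$" has probability at most $1/(pq)$.

For the request $(i,z)$, Lemma 8 shows that this event implies $|\Xi|\le p$ and $z-s(f)\in\varphi(\Xi)$. The set $\Xi$ is determined by $D$ and $k(f)$, while $s(f)$ is uniform and independent of $k(f)$. The probability is therefore at most $p/M=1/(pq)$.

For the request $(i',z)$, the event implies $|\Lambda|\le p$ and $z-\varphi(w)\in s(\Lambda)$. The set $\Lambda$ is determined by $D$ and $f$, while $\varphi(w)$ is uniform and independent of $f$. The same bound follows.

(b) The requests marked under (R1) have total revenue $q$, and those marked under (R2) have total revenue $mp\le q$. By Lemma 8, while the fine is below $\Delta$, level one of the other ladder contributes at most $2p$, and so do the final requests.

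A request kept at a higher level of the other ladder has revenue $2q$ times the fine already paid for its predecessor. These predecessors are distinct, so such requests contribute at most $2q\Delta$. The total is at most $2q+4p+2q\Delta\le3q$. ∎

### 5.2 The Two Inventories

We now turn deficiency into lost capacity. Let $\gamma\le1$ be the power of two with
$$\frac{pq}{2\pi}<\gamma\le\frac{pq}{\pi},$$
and put $V=16q$ and $\varepsilon=\gamma/(pq)$. The number $V$, all revenues in $S$, and all values $\gamma\,d_i(Y)$ are integer multiples of $\varepsilon$.

A *round* consists of $S$, followed by two pools of private requests for each inventory. Each private request has revenue $\varepsilon$ and is never offered to the other inventory. The pools of inventory $i$ are:

- the *tied pool* $Q_i$, with $\lfloor(\pi V-g_i(S))/\varepsilon\rfloor$ requests;
- the *free pool* $Q_i'$, with $\lfloor\pi V/\varepsilon\rfloor$ requests.

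Both $g_i(S\cup Q_i)$ and $g_i(Q_i')$ lie in $(\pi V-\varepsilon,\ \pi V]$.

A set $Y\subseteq S\cup Q_i\cup Q_i'$ is *regular* if $g_i(Y\cap S)\le V/2$ and at least one of the following holds:

- $Y\cap Q_i'=\emptyset$ and $g_i(Y)+\gamma\,d_i(Y\cap S)\le V$;
- $Y\cap Q_i=\emptyset$ and $g_i(Y)\le V$.

The set $Y$ is a *closing sale* if $Y\subseteq S\cup Q_i$ or $Y\subseteq Q_i'$. Both families are downward closed. For regular sets, this is because removing a request raises $\gamma d_i$ by no more than it lowers $g_i$. Every set in either family has revenue at most $\pi V$.

The horizon consists of $J$ rounds, and the revenues of round $n$ are multiplied by $\Gamma^n$. The definitions above always refer to unscaled revenues. We take $J$ and $\Gamma$ large enough that
$$\frac{4\pi V}{J}+\frac{2\pi V}{\Gamma-1}\ \le\ \frac{\gamma\Delta}{4}.\tag{3}$$

An allocation belongs to $\mathcal F_i$ if, for some round $n$, it is regular in every earlier round, regular or a closing sale in round $n$, and empty afterwards. An input in $\Sigma_i$ offers, in each round, any subset of $S\cup Q_i$ or any subset of $S\cup Q_i'$. Assumptions (A1)–(A3) hold.

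**Lemma 10.** *Each inventory has a $\pi$-competitive algorithm.*

*Proof.* The algorithm takes a regular set in every round. Consider one round, with unscaled revenues. Let $X$ be the offered set, and let $D=S\setminus X$.

The algorithm follows the random plan of Lemma 9. It can do so online, because each rule refers only to earlier requests. It accepts an offered shared request if either

- the plan keeps the request and the fine so far is below $\Delta$, or
- the revenue accepted so far in this round is below $4q$.

Let $Y_0$ be the set of accepted shared requests. By Lemma 9(b), and because each request has revenue at most $q$, we have $g_i(Y_0)\le3q+5q=V/2$. If $\Phi<\Delta$, then every kept request is accepted. Hence $d_i(Y_0)\le\min\{\Delta,\Phi\}$.

The algorithm then accepts pool requests for as long as its set remains regular.

Let $Z$ be its revenue in the round, and let $Z^*$ be the largest revenue of a subset of $X$ that is regular or a closing sale. It suffices to prove $\mathbb E[Z]\ge Z^*/\pi$, since we can then scale and sum over the rounds. There are three cases.

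*Case 1: the offered pool requests have total revenue below $V$.* By (2), $Z^*\le g_i(X)\le3\pi q+16q\le4\pi q$. The algorithm rejects an offered request only after it has earned at least $4q$. So $Z\ge\min\{g_i(X),4q\}\ge Z^*/\pi$.

*Case 2: revenue at least $V$ is offered from the free pool.* Then $Z=V$ and $Z^*\le\pi V$.

*Case 3: revenue at least $V$ is offered from the tied pool.* Then $Z=V-\gamma\,d_i(Y_0)$ and $Z^*\le g_i(X)\le\pi V-g_i(D)$. By Lemma 9(a),
$$\mathbb E[Z]\ \ge\ V-\frac{\gamma\,g_i(D)}{pq}\ \ge\ V-\frac{g_i(D)}{\pi}\ \ge\ \frac{Z^*}{\pi}.\qquad∎$$

### 5.3 Proof of Theorem 6

Consider the following random joint input. In each round, all of $S$ is offered to both inventories. An independent fair coin selects $I\in\{1,2\}$. Inventory $I$ is then offered its tied pool, and the other inventory is offered its free pool.

Fix a joint online algorithm. Let $E_n$ be the event that some inventory takes a set that is not regular in round $n$. Each inventory can do this at most once, so there is a round $n$ with $\Pr[E_n]\le2/J$. Change the input by offering nothing after round $n$. This does not affect the algorithm in rounds $1,\dots,n$. We measure revenue in units of $\Gamma^n$.

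The offline solution makes two closing sales in round $n$. Inventory $I$ takes $S\cup Q_I$, and the other inventory takes its free pool. Hence
$$OPT\ge2\pi V-2\varepsilon.$$

Let $Y_1$ and $Y_2$ be the sets of shared requests that the algorithm gives to the two inventories in round $n$. They are disjoint, and they are chosen before $I$ is revealed. Lemma 7 gives $\mathbb E[d_I(Y_I)]\ge\Delta/2$.

Outside $E_n$, inventory $I$ earns at most $V-\gamma\,d_I(Y_I)$ in this round. This follows from the definition of a regular set if it takes a pool request, and otherwise it earns at most $V/2$. The other inventory earns at most $V$. In any round, the two together earn at most $2\pi V$ before scaling. Using (3),
$$\mathbb E[ALG]\ \le\ 2V-\frac{\gamma\Delta}2+2\pi V\Pr[E_n]+\frac{2\pi V}{\Gamma-1}\ \le\ 2V-\frac{\gamma\Delta}4 .$$

Since $\pi\gamma>pq/2\ge2^{12}$, we have $2\varepsilon\le1\le\pi\gamma\Delta/8$. The CR is therefore at least
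$$\frac{2\pi V-2\varepsilon}{2V-\gamma\Delta/4}\ \ge\ \pi+\frac{\pi\gamma\Delta/4-2\varepsilon}{2V}\ \ge\ \pi+\frac{\pi\gamma\Delta}{16V}\ \ge\ \pi+2^{-16}p .$$

Finally, given $\pi\ge2^{13}$, choose the largest $m\ge8$ with $pq\le\pi$. Increasing $m$ by one multiplies $pq$ by at most four, so $\pi<4pq<8mp^2$. Since $m\le\log\pi$, we get $p>\sqrt{\pi/(8\log\pi)}$. Adding inventories that are offered nothing extends the bound to every $N\ge2$. ∎

Theorems 2 and 6 together give our main result.

**Corollary 11.** *For all $N\ge2$ and $\pi\ge2^{13}$,*
$$\mathrm{CR}_N(\pi)=\pi+\Theta\big(\sqrt{\pi/\log\pi}\big),$$
*with absolute implied constants.*

## 6 APPLICATIONS

**Transferring the leading term.** Consider a family of problems that satisfy (A1)–(A3) and whose optimal single-inventory CR tends to infinity. By Theorem 2, the optimal CR for any number of such inventories is at most $1+o(1)$ times as large. One need not know the optimal single-inventory algorithm to draw this conclusion.

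An example is online generalized assignment. Here each item has a size and a value that depend on the knapsack, sizes are arbitrary, and value densities lie in $[1,\theta]$. The single-knapsack CR is at least the one-way trading bound $\ln\theta+1$ [11, 15]. As $\theta\to\infty$, the optimal randomized CR for any number of knapsacks is therefore asymptotic to that for one knapsack.

**Bounded price ranges.** Call a constraint *greedy-optimal* if, for every set of offered requests, accepting each request that fits maximizes the number accepted. Every matroid is greedy-optimal. So is a fleet of $C$ identical units rented for a fixed duration $d$. There the constraint on acceptance times is $t_{n+C}\ge t_n+d$, and by induction the $n$-th greedy acceptance is no later than the $n$-th acceptance of any feasible solution.

**Corollary 12.** *Suppose that all rate limits are at most one, and that each inventory $i$ has a greedy-optimal constraint and revenues in a known range $[c_i,\theta c_i]$ with $c_i>0$. Then, as $\theta\to\infty$, CR*
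$$\ln\theta+O\big(\sqrt{\ln\theta/\ln\ln\theta}\big)$$
*is achievable, uniformly over $N$, the constraints, and the allowances.*

*Proof.* We use the classical random threshold [6]. Normalize $c_i=1$ and put $\pi=\ln\theta+1$. Draw $\lambda$ with an atom of mass $1/\pi$ at $1$ and density $1/(\pi\lambda)$ on $(1,\theta]$. Accept greedily among the requests of revenue at least $\lambda$.

Let $n(\lambda)$ be the largest feasible number of such requests. The expected revenue is at least
$$\mathbb E[\lambda\,n(\lambda)]=\frac1\pi\Big(n(1)+\int_1^\theta n(\lambda)\,d\lambda\Big)\ \ge\ \frac{OPT}{\pi}.$$
Now apply Theorem 2. ∎

The leading term is optimal for this class, since selling a single unit already requires CR $\ln\theta+1$. In particular, the single-fleet problem with fixed durations studied in [14] extends to any number of fleets, with different sizes, durations, and prices, at no cost in the leading term.

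## 7 CONCLUDING REMARKS

Under (A1)–(A3), the multi-inventory problem reduces to its single-inventory parts with a lower-order loss, and we have determined the worst-case order of that loss.

The loss also depends on how much the inventories disagree about the value of a request. In Theorem 6, the two revenues of a shared request differ by a factor of at most $q$. For unit allowances and disagreement at most $r$, Proposition 1 and Theorems 2 and 6 thus place the worst-case price of sharing between
$$\Omega\Big(\min\Big\{\frac r{\log r},\sqrt{\frac\pi{\log\pi}}\Big\}\Big)\qquad\text{and}\qquad O\Big(\min\Big\{r,\sqrt{\frac\pi{\log\pi}}\Big\}\Big)$$
for large $r$ and $\pi$. Closing this logarithmic gap remains open, as does finding the leading constant in Corollary 11.

Our lower bound uses purpose-built constraints and very large $\pi$. It would be useful to identify the natural constraint families for which an additive constant remains achievable with indivisible requests.
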